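# REPAIRING SOURCE COVERAGE WITHOUT KNOWING THE NEXT TARGET: EXACT LABEL COSTS UNDER SUCCESSIVE POPULATION SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A labeled source study transports poorly to populations it barely covers, and only new labels reduce the resulting $r^2$-weighted noise. We ask how many new labels are needed when $J$ target populations are announced one at a time. Each requires an unbiased treatment-effect estimate of prescribed variance before the next is known. Suppose the source has $n$ labels and a planner who knew every target would add at most $B$. We determine the minimax number of new labels exactly for every $J$, $n$, and $B$, over all adaptive recruitment schemes and all unbiased estimators. It is given by the best constants in a Hardy-type inequality for harmonic means, and each such inequality converts into an explicit recruitment rule.

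For two targets and $B\le n$, the answer is $B+B/(1+\sqrt{B/n})^2$. Without a source it is $C_JB$, where $C_2=9/8$, $C_3=(1+\sqrt2)/2$, and $2-C_J\sim2(\pi/J)^{2/3}$. With a source, no universal multiple of $B$ suffices. The answer has order $B\min\{J,\log(e+n/B)\}$, and its limit as $J\to\infty$ has a closed parametric form.

## 1 INTRODUCTION

A randomized study usually outlives the question it was designed for. A health system carries one trial to successive regions, and a platform carries one experiment to successive markets. Each time, the analyst checks whether the existing labels give adequate precision and recruits more if they do not. Those recruits remain available for later populations, which are still unknown when the recruits are chosen.

Anonymous (2027) develops transport-calibrated causal prediction-powered inference (TC-CPI) for one source and one target. That paper shows that source outcome noise enters the efficiency bound through the squared density ratio $r^2$, however good the predictor is. It derives the best label placement for a known target and closes by calling for design under evolving deployment populations.

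With several targets, placement becomes a different problem. A large source may miss each precision requirement only narrowly. Many small additions would then repair the current target, while only a few would also repair the later ones. This leads to our question:

*How many labels does it take to repair a source for populations that have not yet been announced?*

The answer comes from one family of hard cases. Let the target narrow through a random chain of nested subgroups. A planner who knows the chain pays for an arithmetic mean of labeling levels, while one who does not pays for an average of harmonic means. Any guarantee for sequential repair therefore implies an inequality between these means. We prove the converse: the inequality yields a rule with the same constants for every source and every sequence of targets.

**Contributions.**

1. **An exact minimax theorem.** We identify the optimal repair cost at every horizon and source size, and give a rule that attains it (Sections 3 and 4.1).
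2. **Sharp finite-horizon constants.** We solve the two-target problem in closed form and reduce the source-free problem to a scalar recursion (Section 4.2).
3. **The effect of a large source.** We find the exact long-horizon cost, show that its ratio to $B$ is unbounded, and attain the optimal order without knowing $J$ or $B$ (Section 4.3).

Section 2 defines the problem, Section 3 constructs the rule, and Section 4 states the theory. Section 5 gives worked calculations, and Section 6 discusses scope. Proofs are in Appendix A.

## 2 SETUP, ASSUMPTIONS, AND PRIOR WORK

**One source and successive targets.** Let $X$ be covariates, $T\in\{0,1\}$ treatment, and $Y(t)$ potential outcomes. A *cell* is a pair $z=(x,t)$. Integrals without a displayed measure are taken over cells, against a $\sigma$-finite measure in $x$ and counting measure in $t$. We use $0/0=0$ and $c/0=\infty$ for $c>0$.

The source has $n\ge0$ iid units with covariate density $p$ and assignment probabilities $e_t(x)$. Its label intensity is $b(z)=np(x)e_t(x)$, so $\int b=n$. A fixed predictor $f=(f_0,f_1)$ is available, with $\tau_f=f_1-f_0$. Stage $j=1,\dots,J$ announces a target law $Q_j$ with density $q_j$ and a tolerance $v_j>0$. The estimand is $\theta_j=\mathbb E_{Q_j}\{Y(1)-Y(0)\}$.

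**Assumption 2.1 (Identification and transport).** *Each unit labeled in cell $(x,t)$ returns an independent draw from the law of $Y(t)$ given $X=x$. This law is shared by the source and all targets.*

**Assumption 2.2 (Known weights and residual envelope).** *The functions $b$, $f$, and an envelope $0<s(z)<\infty$ are known. Each $f_t$ is $Q_j$-integrable, and $a_j(z):=q_j(x)s(z)$ is integrable.*

**Assumption 2.3 (Exogenous arrivals).** *The sequence $(q_j,v_j)_{j\le J}$ is fixed before any data are drawn and is disclosed one term at a time.*

Let $\mathcal M$ contain all outcome laws with $\mathbb E[\{Y(t)-f_t(x)\}^2\mid X=x]\le s(x,t)^2$ in every cell. The envelope certifies precision, but our estimator does not need it for unbiasedness. Targets need not lie in the source support. When $Q_j$ has density ratio $r_j$ to the source,

$$\int\frac{a_j^2}{b}=\frac1n\,\mathbb E_P\left[r_j(X)^2\left\{\frac{s(X,1)^2}{e_1(X)}+\frac{s(X,0)^2}{e_0(X)}\right\}\right],$$

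which is the source-noise floor of TC-CPI with $s$ in place of the outcome standard deviation.

**Procedures and their cost.** At stage $j$, a procedure recruits finitely many further units and reports $\widehat\theta_j$. Its choices of cells, stopping time, and estimate may be randomized and may depend measurably on everything seen so far. It is *valid* if each $\widehat\theta_j$ is unbiased with variance at most $v_j$ throughout $\mathcal M$. Its *cost* is the supremum over $\mathcal M$ of its expected number of new labels. The benchmark is

$$N_j^\star=\inf\left\{\int(g-b):\ g\ge b,\ \int\frac{a_i^2}{g}\le v_i\ \text{ for all }i\le j\right\}.\tag{1}$$

**Relation to prior work.** Allocation under several known variance constraints is classical (Bethel, 1989). Cohen (2015) builds one sample for many objectives, and Kadane (2005) orders recruitment for one estimand under an uncertain budget. Tucker & Joachims (2023) optimally augment an existing log for specified target policies. Harding et al. (2026) and Dang et al. (2026) direct data collection toward a target population, and Anonymous (2027, Proposition A.4) solves single-target placement with recruitment floors. Our question concerns the additional cost of learning the targets sequentially.

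General online covering methods apply to finitely many cells, with ratios logarithmic in the number of variables or in coefficient ranges (Buchbinder & Naor, 2009; Azar et al., 2014). We borrow their use of prices. Our guarantee is exact and permits continuous covariates. The closest exact results in spirit concern matching: Devanur & Jain (2012) treat concave returns, and Feng & Niazadeh (2021) treat a fixed number of stages. Random nested instances go back to Karp et al. (1990). Acting at the edge of a promised guarantee follows the threat-based policies of El-Yaniv et al. (2001).

With no source and $J\to\infty$, our formula reduces to the constant 2. This is the constant in the harmonic-mean inequality of Knopp (1928), and the square of the ratio that McMahan & Streeter (2010) obtain for a related penalized problem. We do not count that limiting case as a contribution. The contribution is the exact dependence on the horizon and the source, together with the equivalence that produces it.

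## 3 TARGET-PRESERVING REPAIR

**Pooled estimation.** Consider deterministic integrable intensities $b\le h_1\le\dots\le h_J$. Put $N_0=0$ and $N_j=\int(h_j-b)$ for $j\ge1$. Draw independent $U_i\sim\mathrm{Unif}(i-1,i]$ for $i\ge1$. If $U_i\in(N_{j-1},N_j]$, recruit one unit at stage $j$ from the density proportional to that stage's increment. The increment is $h_1-b$ at stage 1 and $h_j-h_{j-1}$ afterward. Using all labels held at stage $j$, report

$$\widehat\theta_j=\mathbb E_{Q_j}\tau_f+\sum_i(2T_i-1)\frac{q_j(X_i)}{h_j(X_i,T_i)}\{Y_i-f_{T_i}(X_i)\}.\tag{2}$$

This is the external endpoint of TC-CPI with the pooled weights of Veach & Guibas (1995). Replacing the first term by an average over $m$ fresh target covariates adds $\mathrm{Var}_{Q_j}(\tau_f)/m$ to the variance.

**Proposition 3.1 (Target preservation).** *Suppose $\int a_j^2/h_j\le v_j$. Then (2) is unbiased whenever $\mathbb E_{Q_j}|Y(t)|<\infty$ for both arms, and its variance is at most $v_j$ on $\mathcal M$. The number of new labels through stage $j$ has mean $N_j$ and never exceeds $\lceil N_j\rceil$.*

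The converse is a sequential information inequality in the style of Wolfowitz (1947).

**Proposition 3.2 (Necessary coverage).** *Consider a valid procedure of finite cost. Let $m_j$ be the expected counting measure of all cells labeled through stage $j$, including the source, when $Y(t)=f_t(x)\pm s(x,t)$ with equal probabilities. For every bounded measurable $\varphi$,*

$$\left(\int a_j\varphi\right)^2\le v_j\int\varphi^2\,dm_j.\tag{3}$$

*Consequently, $N_J^\star$ is the infimal cost of a valid procedure that is told all targets in advance.*

**Admissible pairs.** A *profile* of length $J$ consists of positive probabilities $\pi_1,\dots,\pi_J$ summing to one and positive levels $g_1,\dots,g_J$. Define

$$S_j=\sum_{i\ge j}\pi_i,\qquad H_j=\frac{S_j}{\sum_{i\ge j}\pi_i/g_i},\qquad G=\sum_j\pi_jg_j,\qquad K=\sum_j\pi_jH_j.$$

Thus $H_j$ is the harmonic mean of the levels from $j$ onward. Let $\mathcal H_J$ be the set of pairs $(\alpha,\gamma)$ satisfying

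$$K-1\le\alpha(G-1)+\gamma\quad\text{for every profile of length $J$ with all }g_j\ge1.\tag{4}$$

Constant profiles show that $\alpha\ge1$ and $\gamma\ge0$.

**The repair rule.** Fix $(\alpha,\gamma)\in\mathcal H_J$. In a cell with source intensity $b$, define for $D\ge0$

$$F(D)=\min_{g\ge b}\left\{\alpha(g-b)+\frac Dg\right\}=\begin{cases}D/b,&D\le\alpha b^2,\\2\sqrt{\alpha D}-\alpha b,&D>\alpha b^2.\end{cases}\tag{5}$$

The minimizer is $\max\{b,\sqrt{D/\alpha}\}$. Start from $D_0=0$ and $h_0=(1+\gamma)b$. Given a price $\lambda_j\ge0$, set $\Delta_j=\lambda_ja_j^2$ and update each cell by

$$D_j=D_{j-1}+\Delta_j,\qquad M_j=h_{j-1}+F(D_j)-F(D_{j-1}),\qquad h_j=\frac{M_j+\sqrt{M_j^2-4\Delta_j}}2.\tag{6}$$

Take $\lambda_j=0$ if $\int a_j^2/h_{j-1}\le v_j$. Otherwise take the smallest $\lambda_j>0$ with $\int a_j^2/h_j=v_j$. Each stage thus requires one scalar root.

The update selects the larger solution of $h+\Delta_j/h=M_j$. In each cell, it buys as many labels as the promised guarantee allows. Inequality (4) ensures that the square root is real.

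**Running example.** Let $n=12{,}100$, with constant $s$ and balanced assignment. The first target is the source population, and its tolerance corresponds to $12{,}210$ evenly spread labels. The second is a subgroup of mass $1/11$, whose expected label count must rise from $1{,}100$ to $1{,}221$. Adding $121$ labels to that subgroup meets both requirements, because

$$\frac{(10/11)^2}{11{,}000}+\frac{(1/11)^2}{1{,}221}=\frac1{12{,}210}.$$

A planner who does not know the subgroup must first buy at least $110$ labels. If the subgroup is random, $100$ of those fall outside it on average, so the total is at least $221$.

## 4 THEORY: EXACT COST, HORIZON, AND SOURCE SIZE

Theorem 4.1 reduces the statistical problem to inequality (4). Theorems 4.2–4.4 evaluate that inequality for two targets, for an empty source, and for an unlimited horizon. Theorem 4.5 and Corollary 4.1 give the order in all regimes and attain it without tuning.

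### 4.1 THE MINIMAX COST

**Theorem 4.1 (Exact repair cost).** *Fix $J\ge1$, $n\ge0$, and $B>0$, and put*

$$W_J(n,B)=\min_{(\alpha,\gamma)\in\mathcal H_J}(\alpha B+\gamma n).$$

*The minimum is attained, and the following hold.*

*(i) Under Assumptions 2.1–2.3, the repair rule for any $(\alpha,\gamma)\in\mathcal H_J$ is well defined and valid, and*

$$N_j\le\alpha N_j^\star+\gamma n\qquad(j\le J).$$

*A minimizing pair therefore has cost at most $W_J(n,B)$ whenever $N_J^\star\le B$.*

*(ii) Let the covariate space be $[0,1)$, with $p=1$, $e_t=1/2$, $f=0$, and $s=1$. Every procedure that is valid on all sequences with $N_J^\star\le B$ has worst-case cost at least $W_J(n,B)$ over those sequences.*

Outcome-adaptive recruitment and nonlinear unbiased estimators therefore cannot improve the worst case. We write

$$W_J(n,B)=n\Psi_J(B/n)\quad(n>0),\qquad W_J(0,B)=C_JB,$$

where $\Psi_J(u)=\min_{\mathcal H_J}(\alpha u+\gamma)$. Lemma A.1 shows that $C_J=\sup K/G$ over profiles of length $J$, and that $\Psi_J$ is nondecreasing in $J$.

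### 4.2 FINITELY MANY TARGETS

**Theorem 4.2 (Two targets).**

$$W_2(n,B)=\begin{cases}B+\dfrac{B}{(1+\sqrt{B/n})^2},&B\le n,\\[2ex]B+\dfrac{B+n}{8},&B\ge n.\end{cases}$$

In the running example, $W_2=121+121/1.1^2=221$. No pair of targets with the same $n$ and $B$ can force a larger cost.

**Theorem 4.3 (No source).** *For $1<\alpha<2$, set $c_1=\alpha-1$ and, while $c_j\ge0$,*

$$c_{j+1}=c_j-\left\{\frac1{2(\sqrt\alpha-\sqrt{c_j})}-\sqrt{c_j}\right\}^2.\tag{7}$$

*Then $C_J\le\alpha$ if and only if $c_1,\dots,c_J$ are all nonnegative. Moreover,*

$$C_2=\frac98,\qquad C_3=\frac{1+\sqrt2}2,\qquad C_J=2-\{2+o(1)\}\left(\frac\pi J\right)^{2/3}\quad(J\to\infty).$$

### 4.3 WHAT A LARGE SOURCE CHANGES

Let $\Psi_\infty=\lim_J\Psi_J$. For $0<\beta<1$, define $\alpha$, $\gamma>0$, and $u$ by

$$\alpha=\frac{(1+\beta)^2}{2\beta},\qquad\gamma e^\gamma=\beta e^{\beta-\alpha},\qquad u=\frac{\gamma(1+\beta)}{(1+\gamma)(1-\beta)}.\tag{8}$$

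**Theorem 4.4 (Unlimited horizon).** *The pair in (8) belongs to every $\mathcal H_J$. Every $u>0$ arises from some $\beta$, and*

$$\Psi_\infty(u)=\alpha u+\gamma.$$

*As $u\to\infty$, $\Psi_\infty(u)-2u$ converges to $0.278\ldots$, the root of $\gamma e^\gamma=1/e$. As $u\to0$,*

$$\Psi_\infty(u)=u\{\log(1/u)-\log\log(1/u)+1-\log2+o(1)\}.$$

**Theorem 4.5 (All regimes).** *Up to universal constant factors,*

$$W_J(n,B)\asymp B\min\{J,\log(e+n/B)\}.$$

*For fixed $J$, $W_J(n,B)/B\to J$ as $n/B\to\infty$.*

Enlarging the source never makes a given sequence of targets more expensive. It can, however, help a fully informed planner much more than a sequential one. When the required repair is small relative to the source, each new target can cost nearly as much as the entire informed plan.

**Corollary 4.1 (Unknown horizon and budget).** *For $n>0$, one valid rule that knows neither $J$ nor $B$ satisfies $N_j\le C\,W_j(n,N_j^\star)$ at every stage. Here $C$ is universal and $W_j(n,0)=0$.*

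## 5 WORKED CALCULATIONS

The numbers below are evaluations of the formulas above. No simulations were run.

**Size of the penalty.** Table 1 reports the optimal ratio $W_J/B$. The choice $\beta=0.2$ gives the guarantee $N_j\le3.6N_j^\star+0.0067n$ for any number of targets.

| $n/B$ | 0 | 1 | 100 | 10,000 |
|---|---|---|---|---|
| $J=2$ | 1.125 | 1.25 | 1.83 | 1.98 |
| $J\to\infty$ | 2 | 2.21 | 4.26 | 7.83 |

Table 1: New labels required per label bought by a fully informed planner.

Recursion (7) at $\alpha=1.47$ gives $c_{10}\approx0.02$. Ten targets therefore have ratio below $1.47$ without a source. With a sufficiently large source, their ratio approaches $10$.

**Reoptimizing for each target.** The obvious alternative buys the cheapest repair for the current target. Take strata $0,1,\dots,J$, each with $k$ expected source labels, $s=1$, and balanced assignment. Target $j$ puts mass $1/3$ on stratum $0$ and $2/3$ on stratum $j$, with $v_j=2/k$. For stratum totals $n_0,\dots,n_J$, its requirement is

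$$1/n_0+4/n_j\le9/(2k).$$

Adding $k$ labels to stratum $0$ serves every target. The cheapest single repair instead adds $k/7$ labels to stratum $j$, since its marginal gain $4/n_j^2$ exceeds $1/n_0^2$ throughout that addition. Reoptimization thus costs $Jk/7$. By Theorem 4.4, the repair rule tuned to $B=k$ costs at most $\{1+o(1)\}k\log J$.

## 6 DISCUSSION

The $r^2$ floor describes what one target needs from a source. For successive targets, inequality (4) describes exactly what it costs to meet those needs without foresight. That cost is modest for a few targets and a small source, and it can be large when a big source needs only light repair.

The exact guarantee uses known target densities, a residual envelope, and advance bounds on $J$ and $B$. Corollary 4.1 removes the last requirement only up to a constant. For $3\le J<\infty$ and $n>0$, we give the exact value as a variational formula and have not found a closed form. The lower bound concerns unbiased estimators and a rich covariate space, so sources with few strata may be easier. Targets chosen in response to earlier estimates fall outside Assumption 2.3, and reusing labels for them can introduce selection bias.

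## REFERENCES

Anonymous. Causal inference without trusting the predictor: Target-preserving calibration under population shift. Manuscript under review, 2027.

Y. Azar, I. R. Cohen, and D. Panigrahi. Online covering with convex objectives and applications. arXiv:1412.3507, 2014.

J. Bethel. Sample allocation in multivariate surveys. *Survey Methodology*, 15, 1989.

N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34, 2009.

E. Cohen. Multi-objective weighted sampling. arXiv:1509.07445, 2015.

H. Dang, L. Pham, and M. Nguyen. Target-weighted Neyman allocation: Experimental design for heterogeneous treatment effects under population shift. arXiv:2608.06512, 2026.

N. G. de Bruijn. Carleman's inequality for finite series. *Indagationes Mathematicae*, 25, 1963.

N. R. Devanur and K. Jain. Online matching with concave returns. *STOC*, 2012.

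R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.

Y. Feng and R. Niazadeh. Batching and optimal multi-stage bipartite allocations. *ITCS*, 2021.

M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

J. B. Kadane. Optimal dynamic sample allocation among strata. *Journal of Official Statistics*, 21, 2005.

R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

K. Knopp. Über Reihen mit positiven Gliedern. *Journal of the London Mathematical Society*, 3, 1928.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. arXiv:1002.4908, 2010.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

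A. D. Tucker and T. Joachims. Variance-minimizing augmentation logging for counterfactual evaluation in contextual bandits. *WSDM*, 2023.

E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18, 1947.

## A PROOFS AND TECHNICAL DETAILS

### A.1 ESTIMATION AND NECESSARY COVERAGE

*Proof of Proposition 3.1.* Each source unit and each index $i$ of the recruitment scheme contributes one independent term to (2), equal to zero if no unit is recruited. Their total label intensity is $h_j$, which is positive almost everywhere on $\{q_j>0\}$.

The sum in (2) therefore has mean $\mathbb E_{Q_j}\{Y(1)-Y(0)-\tau_f\}$. Its variance is at most the sum of the second moments of its terms, which on $\mathcal M$ is at most $\int h_j(q_js/h_j)^2\le v_j$. The count of new labels is $\#\{i:U_i\le N_j\}$, which has the stated properties. □

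*Proof of Proposition 3.2.* For small $\varepsilon\ge0$, let $Y(t)=f_t(x)+s(z)\xi$, where $\xi\in\{-1,1\}$ has mean $\varepsilon(2t-1)\varphi(z)$. These laws lie in $\mathcal M$. Their estimands satisfy $\theta_j(\varepsilon)=\theta_j(0)+\varepsilon c$, where $c=\int a_j\varphi$.

Let $L$ be the log-likelihood ratio of law $0$ to law $\varepsilon$ for the data through stage $j$. Recruitment probabilities cancel from $L$. Its increments are bounded and their number has finite mean, so Wald's identity gives

$$\mathbb E_0L=-\tfrac12\int\log(1-\varepsilon^2\varphi^2)\,dm_j=\tfrac12\varepsilon^2\int\varphi^2dm_j+o(\varepsilon^2).$$

Put $y=-(\varepsilon c/v_j)\{\widehat\theta_j-\theta_j(\varepsilon)\}$ and $R=1+y+y^2/2>0$. Validity gives

$$\mathbb E_\varepsilon R\le1+\frac{\varepsilon^2c^2}{2v_j},\qquad\mathbb E_0y=\frac{\varepsilon^2c^2}{v_j}.$$

The quantity $|\log R-y|$ is bounded by a constant times $\min(y^2,|y|^3)$, and $\widehat\theta_j$ is square integrable. Dominated convergence thus gives $\mathbb E_0\log R=\varepsilon^2c^2/v_j+o(\varepsilon^2)$. By Jensen's inequality,

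$$\mathbb E_0\log R-\mathbb E_0L\le\log\mathbb E_0(Re^{-L})\le\log\mathbb E_\varepsilon R\le\frac{\varepsilon^2c^2}{2v_j}.$$

Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ proves (3).

For the last claim, let $g\ge b$ be the density of the absolutely continuous part of $m_J$. Take $\varphi=\min(a_j/g,k)$ for an integer $k$, and set it to zero on a null set carrying the singular part. Since $m_j\le m_J$, we have $\int\varphi^2dm_j\le\int a_j\varphi$. Hence (3) gives $\int a_j\varphi\le v_j$. Letting $k\to\infty$ shows that $g$ is feasible in (1), so the cost is at least $N_J^\star$. Proposition 3.1 gives the reverse inequality for the infimum. □

### A.2 PROFILES

Take any profile and any $\Delta_1,\dots,\Delta_J\ge0$, with partial sums $D_j$. Exchanging the order of summation gives

$$\sum_j\pi_j\sum_{i\le j}\frac{\Delta_i}{H_i}=\sum_i\Delta_i\sum_{j\ge i}\frac{\pi_j}{g_j}=\sum_j\pi_j\frac{D_j}{g_j}.\tag{9}$$

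**Lemma A.1 (Properties of admissible pairs).**

*(a) $(J,0)\in\mathcal H_J$ and $\mathcal H_{J+1}\subseteq\mathcal H_J$.*

*(b) If $(\alpha,\gamma)\in\mathcal H_J$ and $b\ge0$, every profile of length $J$ with all $g_j\ge b$ satisfies $K-b\le\alpha(G-b)+\gamma b$.*

*(c) The least $\alpha$ occurring in $\mathcal H_J$ is $\sup K/G$.*

*(d) For $u>0$, the minimum defining $\Psi_J(u)$ is attained. It equals the supremum $\Lambda(u)$ of $\sum_kw_k(K^k-1)$ over finite mixtures of profiles, with probabilities $w_k$, all levels at least one, and $\sum_kw_k(G^k-1)\le u$.*

*Proof.* (a) When all levels are at least one, the harmonic–arithmetic mean inequality gives

$$\pi_j(H_j-1)\le S_j(H_j-1)\le\sum_{i\ge j}\pi_i(g_i-1)\le G-1.$$

Sum over $j$. For the inclusion, splitting the last atom into two atoms of the same level leaves $G$, $K$, and $H_1$ unchanged.

(b) Both $G$ and $K$ are homogeneous of degree one in the levels. For $b>0$, apply (4) to $g/b$. For $b=0$, let $b\downarrow0$ with the profile fixed.

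(c) Let $C=\sup K/G$. Part (b) with $b=0$ gives $\alpha\ge C$, and $(C,C-1)$ satisfies (4).

(d) Averaging (4) gives $\Lambda(u)\le\alpha u+\gamma$ for each admissible pair. The function $\Lambda$ is concave on $[0,\infty)$ and finite by (a), so it has a supporting line at each $u>0$. The slope and intercept of that line satisfy (4) and give equality. □

### A.3 THE UPPER BOUND

**Lemma A.2 (The update never fails).** *Fix $(\alpha,\gamma)\in\mathcal H_J$, a number $b\ge0$, and any $\Delta_1,\dots,\Delta_J\ge0$. Then (6) has $M_j^2\ge4\Delta_j$ at every stage. Moreover, $h_j\ge\max\{h_{j-1},\sqrt{D_j/\alpha}\}$ and*

$$h_j+\sum_{i\le j}\frac{\Delta_i}{h_i}=(1+\gamma)b+F(D_j).\tag{10}$$

*Proof.* If $b=0$, any initial stages with $D_j=0$ leave the state at zero. Drop them and append zero increments at the end. The case in which all increments vanish is immediate. We may therefore assume that the nondecreasing levels $g_j=\max\{b,\sqrt{D_j/\alpha}\}$ are positive.

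**Step 1: a feasible path exists in hindsight.** On the box $\Omega=\prod_j[g_j,g_J]$, define the continuous convex functions

$$L_j(x)=x_j+\sum_{i\le j}\frac{\Delta_i}{x_i}-(1+\gamma)b-F(D_j).$$

For any positive probability vector $\pi$, the harmonic means $H=(H_1,\dots,H_J)$ of the profile $(\pi,g)$ lie in $\Omega$. Since $F(D_j)=\alpha(g_j-b)+D_j/g_j$, identity (9) and Lemma A.1(b) give

$$\sum_j\pi_jL_j(H)=K-b-\alpha(G-b)-\gamma b\le0.$$

By continuity, $\min_{x\in\Omega}\sum_j\pi_jL_j(x)\le0$ on the whole probability simplex. For a continuous convex–concave function on a product of compact convex sets, minimum and maximum can be exchanged (Sion, 1958). Hence one point $x\in\Omega$ satisfies $L_j(x)\le0$ for all $j$.

**Step 2: the sequential update dominates this path.** Suppose that for all $i<j$, $h_i$ is defined, satisfies (10), and has $h_i\ge x_i$. Then

$$M_j=(1+\gamma)b+F(D_j)-\sum_{i<j}\frac{\Delta_i}{h_i}\ \ge\ x_j+\frac{\Delta_j}{x_j}.$$

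The quadratic $h^2-M_jh+\Delta_j$ is therefore nonpositive at $x_j$. It has real roots, and its larger root satisfies $h_j\ge x_j\ge g_j$. The equation $h_j+\Delta_j/h_j=M_j$ is (10), which completes the induction.

**Step 3: the intensity never decreases.** Using $g_j$ as a candidate in (5) gives $F(D_{j-1})\le F(D_j)-\Delta_j/g_j$. Thus $h_j-h_{j-1}\ge\Delta_j/g_j-\Delta_j/h_j\ge0$. □

*Proof of Theorem 4.1(i).* Lemma A.1(c,d) shows that the minimum is attained.

Fix the earlier prices, and let $V(\lambda)=\int a_j^2/h_j$ when the stage-$j$ price is $\lambda$. By Lemma A.2, $h_j$ is defined for all $\lambda\ge0$. By (6), it is pointwise continuous in $\lambda$ and equals $h_{j-1}$ at zero. For $\lambda>0$,

$$a_j^2/h_j\le a_j\sqrt{\alpha/\lambda}.$$

Hence $V$ is continuous on $(0,\infty)$ and tends to zero at infinity. Fatou's lemma gives $\liminf_{\lambda\downarrow0}V(\lambda)\ge V(0)$. If $V(0)>v_j$, a smallest positive solution of $V(\lambda)=v_j$ therefore exists. In either case,

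$$\int a_j^2/h_j\le v_j,\qquad\int\Delta_j/h_j=\lambda_jv_j.$$

Let $g$ be feasible in (1). Equations (10) and (5) give, pointwise,

$$h_j-b+\sum_{i\le j}\frac{\Delta_i}{h_i}\le\gamma b+\alpha(g-b)+\sum_{i\le j}\lambda_i\frac{a_i^2}{g}.$$

After integration, the sum on the left equals $\sum_i\lambda_iv_i$, and the sum on the right is at most that value. Hence $N_j\le\gamma n+\alpha\int(g-b)$. Take the infimum over $g$. It is finite because $b+\sum_i(\int a_i)a_i/v_i$ is feasible. The intensities do not depend on outcomes, so Proposition 3.1 gives validity. □

### A.4 THE LOWER BOUND

*Proof of Theorem 4.1(ii).* We may assume that the worst-case cost is finite. First let $n>0$, and take a mixture as in Lemma A.1(d) with $u=B/n$.

**Step 1: random nested subgroups.** Split $[0,1)$ into intervals $A_1^k$ of lengths $w_k$. Given $A_j^k$, concatenate its half-open intervals into a circle. Let $A_{j+1}^k$ be an arc of length $w_kS_{j+1}^k$ with an independent uniform starting point, and put $A_{J+1}^k=\varnothing$.

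Let $E_j=\bigcup_k(A_j^k\setminus A_{j+1}^k)$. Define $\varphi_j=(\pi_j^k/S_j^k)^{1/2}$ on $A_j^k$, and zero outside these sets. Given the sets through stage $j$, each point $x$ belongs to $E_j$ with probability $\varphi_j(x)^2$.

**Step 2: targets and tolerances.** Set

$$q_j=\frac{H_j^k\varphi_j}{Z_j}\ \text{ on }A_j^k,\qquad \rho_j=\sum_kw_k\pi_j^kH_j^k,\qquad v_j=\frac{4\rho_j}{nZ_j^2},$$

where $Z_j$ is the normalizing constant and $q_j=0$ elsewhere.

Consider the intensity $g(x,t)=ng_i^k/2$ on $A_i^k\setminus A_{i+1}^k$. It dominates $b=n/2$ and costs $n\sum_kw_k(G^k-1)\le B$. The average of $1/g$ over $A_j^k$ is $2/(nH_j^k)$. Summing over both arms gives $\int a_j^2/g=v_j$. Every realized sequence therefore has $N_J^\star\le B$.

**Step 3: labels left behind.** We have $\int a_j\varphi_j=2\rho_j/Z_j$, so (3) gives $\int\varphi_j^2dm_j\ge n\rho_j$. The measure $m_j$ depends only on the first $j$ targets. Averaging over the next arcs yields

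$$\mathbb E\,m_j(E_j\times\{0,1\})\ge n\rho_j.$$

The sets $E_j$ are disjoint, and $m_J\ge m_j$. The expected total number of labels is thus at least $n\sum_j\rho_j=n\sum_kw_kK^k$. Subtract the $n$ source labels and apply Lemma A.1(d).

For $n=0$, use a single arbitrary profile and replace $n$ by $B/G$ in $v_j$ and $g$. The informed cost is at most $B$, and the average sequential cost is at least $BK/G$. Lemma A.1(c) completes the proof. □

### A.5 FINITE HORIZONS

*Proof of Theorem 4.2.* For $J=2$, $K-G=\pi_1(H_1-g_1)$, which is nonpositive if $g_2\le g_1$. Otherwise put $y^2=G/g_1-1$ with $y>0$. Direct substitution and Cauchy–Schwarz give

$$K-G=\frac{g_1y^2}{1/\pi_1+y^2/\pi_2}\le\frac{g_1y^2}{(1+y)^2}=\frac{G}{(y+y^{-1})(y+y^{-1}+2)},$$

with equality at $\pi_2=y/(1+y)$.

If $G=1+u$, the condition $g_1\ge1$ means $y\le\sqrt u$. The bound is largest at $y=\min(\sqrt u,1)$. The largest value of $K-1$ is therefore $u+u/(1+\sqrt u)^2$ for $u\le1$, and $u+(1+u)/8$ for $u\ge1$.

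This function has derivative $1+\{1+\min(\sqrt u,1)\}^{-3}$. It is increasing and concave, so it equals $\Psi_2$ by Lemma A.1(d). The same display gives $\sup K/G=9/8$, which covers $n=0$. □

*Proof of Theorem 4.3.* **Step 1: the recursion.** Put $\kappa=\sqrt\alpha$, and define $c_j$ as the infimum of $(\alpha G-K)/H_1$ over profiles of length $j$. Then $c_1=\alpha-1$, the sequence is nonincreasing, and $C_j\le\alpha$ exactly when $c_j\ge0$.

Suppose $c_j\ge0$, and write $d_j=\sqrt{c_j}$. A profile of length $j+1$ consists of a first atom $(w,g)$ and a normalized tail with summaries $G',K'$ and harmonic mean $H'$. With $c=(\alpha G'-K')/H'\ge c_j$,

$$\frac{\alpha G-K}{H_1}=\{w\alpha g+(1-w)cH'\}\left\{\frac wg+\frac{1-w}{H'}\right\}-w.$$

The infimum over $g>0$ is $\{w\kappa+(1-w)\sqrt c\}^2-w$. Taking the infimum over tails gives

$$c_{j+1}=\inf_{0<w<1}\left[\{d_j+w(\kappa-d_j)\}^2-w\right].$$

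The unconstrained minimizer satisfies $d_j+w(\kappa-d_j)=1/\{2(\kappa-d_j)\}$. It is positive because $2d_j(\kappa-d_j)\le\alpha/2<1$. It is below one because $\kappa-d_j\ge\kappa-d_1=1/(\kappa+d_1)>1/(2\kappa)$. Substitution yields (7).

**Step 2: exact values.** Since $G\ge H_1$, lowering $\alpha$ lowers $c_j$ by at least the same amount. Thus $c_j=0$ implies $C_j=\alpha$. At $\alpha=9/8$, (7) gives $c_2=0$. At $\alpha=(1+\sqrt2)/2$, it gives $d_2=(\kappa-d_1)/2$ and then $c_3=0$.

**Step 3: passage time.** We count the steps of the recursion near its almost-fixed point, as de Bruijn (1963) did for Carleman's inequality. Let $\alpha=2-\varepsilon$ and $x_j=d_j-\kappa/2$. Equation (7) becomes

$$c_j-c_{j+1}=\frac{(\varepsilon/4+x_j^2)^2}{(\kappa-d_j)^2}.$$

Every step lowers $c_j$ by at least $\varepsilon^2/32$, so the sequence eventually becomes negative.

Fix a small $\eta>0$ and let $\varepsilon\to0$. A step with $|x_j|>\eta$ lowers $c_j$ by at least $\eta^4/2$, so there are $O(\eta^{-4})$ such steps. While $x_j>0$, we have $x_j\le0.3$ and $x_j-x_{j+1}\le9(\varepsilon/4+x_j^2)^2$. The orbit therefore enters $[-\eta,\eta]$ above $\eta/2$. Within this window,

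$$x_j-x_{j+1}=\frac{c_j-c_{j+1}}{d_j+d_{j+1}}=\sqrt2\,(\varepsilon/4+x_j^2)^2\{1+O(\eta+\varepsilon)\}.$$

The function $\varepsilon/4+x^2$ changes by a factor $1+O(\eta+\varepsilon)$ across each such step. Each step thus contributes $1+O(\eta+\varepsilon)$ to the integral

$$\int_{\mathbb R}\frac{dx}{\sqrt2\,(\varepsilon/4+x^2)^2}=2\sqrt2\,\pi\,\varepsilon^{-3/2}.$$

The part of the integral outside $[-\eta/2,\eta/2]$ is $O(\eta^{-3})$. Letting $\varepsilon\to0$ and then $\eta\to0$, the last index with $c_j\ge0$ is $\{1+o(1)\}2\sqrt2\,\pi\varepsilon^{-3/2}$. Inverting this relation proves the expansion. □

### A.6 UNLIMITED HORIZON

*Proof of Theorem 4.4.* **Step 1: admissibility.** Take $b=1$ in (5). For $0\le D\le\alpha$, define $\Phi(D)=1+y$, where $ye^y=\gamma e^{\gamma+D}$. For $D\ge\alpha$, put $\Phi(D)=(1+\beta)\sqrt{D/\alpha}$.

By (8), the pieces agree at $\alpha$, and $\Phi$ increases continuously from $1+\gamma$ to infinity. Differentiation on each piece gives $\Phi'+1/\Phi=F'$. Hence

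$$\Phi(D)-1=\gamma+F(D)-\int_0^D\frac{dA}{\Phi(A)}.$$

Given a profile with levels at least one, let $D_j$ be the least $D\ge0$ with $\Phi(D)\ge\max_{i\le j}H_i$. Put $D_0=0$ and $\Delta_j=D_j-D_{j-1}$. Then $\Phi(D_j)\ge H_j$, with equality whenever $\Delta_j>0$. Monotonicity of $\Phi$ and (5) give

$$H_j-1\le\gamma+\alpha(g_j-1)+\frac{D_j}{g_j}-\sum_{i\le j}\frac{\Delta_i}{H_i}.$$

Averaging over $\pi$ and using (9) proves (4) for every $J$.

**Step 2: sharpness.** Set $A=\gamma/(1+\gamma)$ and $\sigma=A(1+\beta)/\beta$. Since $\gamma<\beta$, we have $\sigma<1$. On $(0,1]$, let $g(y)=\max\{1,(\sigma/y)^\beta\}$. Then $\int_0^1(g-1)\,dy=\sigma\beta/(1-\beta)=u$. The harmonic mean of $g$ on $(0,y]$ is

$$H(y)=\begin{cases}(1+\beta)(\sigma/y)^\beta,&y\le\sigma,\\y/(y-A),&y>\sigma.\end{cases}$$

Using $\log(\beta/\gamma)=\alpha+\gamma-\beta$, we obtain

$$\int_0^1(H-1)\,dy=2u+A\log(\beta/\gamma)=\alpha u+\gamma.\tag{11}$$

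Partition $(0,1]$ into $J$ equal intervals, numbered from right to left. Let $\pi_j=1/J$, and let $g_j$ be the harmonic mean of $g$ on interval $j$. This profile has $G-1\le u$. Its $K$ is the right Riemann sum of the monotone integrable function $H$, so $K-1$ converges to (11). Lemma A.1(d) gives $\Psi_\infty(u)\ge\alpha u+\gamma$.

**Step 3: limits.** The map $\beta\mapsto u$ is positive and continuous, with limits $0$ and $\infty$ at the two ends. It therefore takes every positive value.

If $u\to\infty$, then $\beta\to1$ and $\gamma e^\gamma\to1/e$, and (11) gives the first limit. If $u\to0$, then $\beta\to0$, $\gamma/u\to1$, and $2\alpha\beta\to1$. Hence $\log(1/u)=\alpha+\log(2\alpha)+o(1)$. Solving for $\alpha$ and using $\Psi_\infty(u)/u=\alpha+1+o(1)$ gives the second. □

### A.7 UNIFORM ORDER AND ADAPTATION

*Proof of Theorem 4.5.* Lemma A.1(a) gives $\Psi_J(u)\le Ju$. The limits in Theorem 4.4 and monotonicity give $\Psi_\infty(u)\le C_0u\log(e+1/u)$ for a universal $C_0$. These are the upper bounds.

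For the lower bound, $\Psi_J(u)\ge u$ suffices when $J=1$ or $u\ge1$. Otherwise take

$$g_1=\dots=g_{J-1}=1,\qquad\pi_J=\sqrt u,\qquad g_J=1+\sqrt u.$$

Then $G-1=u$ and $H_j-1=A/(S_j-A)$, where $A=u/(1+\sqrt u)$. Choose the remaining masses so that $S_j-A$ is geometric in $j$. Since $(S_J-A)/(1-A)\le\sqrt u$,

$$\frac{\Psi_J(u)}u\ge1+\frac{J-1}{1+\sqrt u}\left\{1-u^{1/(2J-2)}\right\}.$$

The right side tends to $J$ as $u\to0$. It is also at least $1+\frac12(1-e^{-1})\min\{J-1,\frac12\log(1/u)\}$, which proves the order.

For $n=0$, letting $\beta\to1$ in Theorem 4.4 gives $1\le C_J\le2$. □

*Proof of Corollary 4.1.* Put $\ell(B)=B\log(e+n/B)$, an increasing bijection of $(0,\infty)$. The rule has two phases.

While $j\le\log(e+n/N_j^\star)$, take the pointwise maximum of the current intensity, initially $b$, and a design feasible in (1) with cost at most $2N_j^\star$. If $N_j^\star=0$, Fatou's lemma shows that $b$ itself is feasible. In this phase $N_j\le2jN_j^\star\le2\ell(N_j^\star)$, with $\ell(0)=0$. Since $N_j^\star$ is nondecreasing, the phase never resumes once it ends.

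Afterward, let $i$ be the least integer with $B_i:=\ell^{-1}(2^i)\ge N_j^\star$. Compute the repair rule on all targets so far, using a pair from (8) with $u=B_i/n$. Take the pointwise maximum of its intensity and the current one.

For each fixed $i$, the computed intensities increase with $j$. While that index is in use, they cost at most $n\Psi_\infty(B_i/n)\le C_02^i$. Summing over the indices used gives $N_j\le(2+4C_0)\ell(N_j^\star)$. Theorem 4.5 gives the claimed bound in both phases, and Proposition 3.1 gives validity. □
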